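# WHY DOES NOISE LOWER THE CUSUM FRONTIER? A SHORT PROOF OF THE SINE–NITA ORDERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned log-likelihood ratio (LLR) can be judged by its angle to the true LLR (SINE) or by the area under the operating curve of its CUSUM detector (NITA). The main theorem of *What to Learn for Sequential Log-Likelihood Ratio Tests?* shows that, under additive independent noise, these quantities are oppositely ordered at high thresholds. The original proof analyzes the shape of a moment-generating function and then expands the operating frontier. We prove the full theorem without either step. One convexity inequality orders the false-alarm exponents, and one threshold for each detector orders the frontiers. The argument uses no derivatives, no uniqueness of roots, and only the leading terms of the assumed CUSUM asymptotics. It also covers conditionally centered heteroskedastic noise.

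## 1 INTRODUCTION

The Cumulative Sum (CUSUM) algorithm detects a change by accumulating scores until they reach a threshold (Page, 1954). With the true LLR as its score, it has minimax-optimal delay under a false-alarm constraint (Lorden, 1971; Moustakides, 1986). With another score $g$, its high-threshold behavior depends on two numbers: the post-change mean of $g$, and the positive root $\kappa$ of the pre-change equation $\mathbb E_0[e^{\kappa g}]=1$ (Siegmund, 1985; Cooper & Meyn, 2024). Itkin (2026) uses their product to compare a learned score with the true LLR.

Selecting a trained checkpoint requires comparing two imperfect scores with each other. For this purpose, Anonymous (2027), hereafter *the source paper*, introduces the *Scale-Invariant Normalized Error* (SINE) and the *Normalized Integrated Tradeoff Area* (NITA). Its Theorem 3.6 states that increasing the noise in a score raises SINE, lowers $\kappa$, and lowers high-threshold NITA. The proof locates $\kappa$ through the initial slope and convexity of a moment-generating function (MGF). It then subtracts asymptotic expansions of the two operating frontiers. Both steps establish more than a comparison needs, which raises a question:

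*Can two noisy detectors be ordered without first describing their MGFs or their frontiers?*

They can. If the roots were in the wrong order, the cleaner score times its root would be a convex combination of three random variables. Their exponential means would be $1$, less than $1$, and $1$, contradicting the root equation. Once the roots are ordered, we run the cleaner detector slightly within a delay budget and the noisier one slightly beyond it. The cleaner detector still waits longer for a false alarm, so it beats every threshold that the noisier detector can afford.

The principle that added risk lowers such a root is known. The root is the adjustment coefficient of ruin theory, and its reciprocal is the riskiness index of Aumann & Serrano (2008) for the gamble $-g$. That index is subadditive and respects second-order stochastic dominance. Our convexity step adapts the standard argument for subadditivity, but invokes neither property. No lemma of the source paper is used.

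## 2 CUSUM WITH A NOISY LLR

**Data stream and scores.** Observations are i.i.d. with law $P_0$ before the change and $P_1$ after it. The two laws are distinct and mutually absolutely continuous, and $\lambda:=\log(dP_1/dP_0)$ is the one-step LLR. For fixed $\alpha>0$ and a noise variable $\xi$, the scores are

$$g_\sigma=\alpha\lambda+\sigma\xi,\qquad 0\le\sigma\le\bar\sigma<\infty .$$

We write $\mathbb E_0$ for expectation with no change and $\mathbb E_1$ for expectation with an immediate change. Superscripts on scores index time.

**The detector.** For a threshold $h>0$, let

$$W^0=0,\qquad W^t=\max\{0,W^{t-1}+g_\sigma^t\},\qquad \tau(h)=\inf\{t\ge1:W^t\ge h\}.$$

The average run length and the average detection delay are

$$\mathrm{ARL}(h;\sigma)=\mathbb E_0[\tau(h)],\qquad \mathrm{ADD}_1(h;\sigma)=\mathbb E_1[\tau(h)-1].$$

A higher threshold cannot be reached sooner, so **both are nondecreasing in $h$**.

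**The operating frontier.** As in the source paper's population theory, all positive thresholds are available. The frontier at delay budget $x$ is

$$y^\star_\sigma(x)=\sup\{\mathrm{ARL}(h;\sigma):h>0,\ \mathrm{ADD}_1(h;\sigma)\le x\},\qquad \sup\emptyset:=0 .$$

It is nondecreasing in $x$, hence measurable.

## 3 THEORY

### 3.1 Oracle error and operating area

Fix a horizon $T$ and a law $Q_{\rm val}$ on records of length $T$. Norms and inner products are those of $\mathcal H_\Sigma=L^2(Q_{\rm val};\mathbb R^T)$. The true, noise, and learned trajectories are

$$\mathbf\Lambda=\Big(\sum_{u\le t}\lambda^u\Big)_{t\le T},\qquad \boldsymbol\eta=\Big(\sum_{u\le t}\xi^u\Big)_{t\le T},\qquad \widehat{\mathbf\Lambda}_\sigma=\alpha\mathbf\Lambda+\sigma\boldsymbol\eta .$$

**Definition 3.1 (SINE).** Let $\rho$ be the nonnegative part of $\langle\widehat{\mathbf\Lambda}_\sigma,\mathbf\Lambda\rangle/(\|\widehat{\mathbf\Lambda}_\sigma\|\,\|\mathbf\Lambda\|)$. Then $\mathrm{SINE}_\Sigma(\sigma):=\sqrt{1-\rho^2}$.

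**Definition 3.2 (NITA).** A box $[x_0,X^*]\times[0,Y^*]$ is *non-saturating* if $Y^*$ exceeds the compared frontiers throughout $[x_0,X^*]$. On such a box,

$$\mathrm{NITA}^{[x_0,X^*]}_{Y^*}(\sigma):=\frac1{(X^*-x_0)Y^*}\int_{x_0}^{X^*}y^\star_\sigma(x)\,dx .$$

The source paper first clips operating points to the box. On a non-saturating box this can change the integrand only at $X^*$, so the area is the same.

### 3.2 Main theorem: binary i.i.d. change detection

The following are Assumptions 3.4 and 3.5 of the source paper.

**Assumption 3.3 (Independent noise).**

1. The noise $\xi$ has the same law in both regimes, has mean zero, and is not almost surely constant. Under $P_0$ it is independent of $\lambda$.
2. The MGF of $\xi$ is finite on an open interval containing $[0,\bar\sigma/\alpha]$.
3. In each regime, the pairs $(\lambda^t,\xi^t)$ are i.i.d. copies of $(\lambda,\xi)$. Also $\mathbf\Lambda,\boldsymbol\eta\in\mathcal H_\Sigma$, $\mathbf\Lambda\ne0$, and $\langle\boldsymbol\eta,\mathbf\Lambda\rangle=0$.

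**Assumption 3.4 (Common box and CUSUM asymptotics).** Compared scores share one box. For each $\sigma$, the equation $\mathbb E_0[e^{\kappa g_\sigma}]=1$ has a unique positive root $\kappa(\sigma)$. With $\mu_1(\sigma):=\mathbb E_1[g_\sigma]$, as $h\to\infty$,

$$\log\mathrm{ARL}(h;\sigma)=\kappa(\sigma)h+O(1),\qquad \mathrm{ADD}_1(h;\sigma)=\frac h{\mu_1(\sigma)}+O(1).\tag{1}$$

The delay expansion entails $0<\mu_1(\sigma)<\infty$, since $\tau(h)\uparrow\infty$ on every path. The *effective slope* is $\mathcal E(\sigma):=\kappa(\sigma)\mu_1(\sigma)$.

**Theorem 3.5 (Theorem 3.6 of the source paper).** *Under Assumptions 3.3 and 3.4:*

1. ***SINE increases with noise.*** *We have*
$$\mathrm{SINE}_\Sigma(\sigma)^2=\frac{\sigma^2\|\boldsymbol\eta\|^2}{\alpha^2\|\mathbf\Lambda\|^2+\sigma^2\|\boldsymbol\eta\|^2}.$$
*Thus SINE is nondecreasing in $\sigma$, and strictly increasing if $\boldsymbol\eta\neq0$.*

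2. ***The effective slope decreases with noise.*** *The drift $\mu_1(\sigma)=\alpha\mathbb E_1[\lambda]$ is constant, while $\kappa(\sigma)$ and $\mathcal E(\sigma)$ are strictly decreasing.*

3. ***High-threshold NITA reverses the SINE order.*** *For each $0\le\sigma_1<\sigma_2\le\bar\sigma$ there is $x_0<\infty$ such that $y^\star_{\sigma_1}(x)>y^\star_{\sigma_2}(x)$ for all $x\ge x_0$. For every $X^*>x_0$ and every common non-saturating $Y^*$,*
$$\mathrm{NITA}^{[x_0,X^*]}_{Y^*}(\sigma_1)>\mathrm{NITA}^{[x_0,X^*]}_{Y^*}(\sigma_2).\tag{2}$$
*If $\boldsymbol\eta\ne0$, then on this box Eq. (2) is equivalent to $\mathrm{SINE}_\Sigma(\sigma_1)<\mathrm{SINE}_\Sigma(\sigma_2)$.*

**Proof.** Fix $\sigma_1<\sigma_2$ and write $\kappa_i=\kappa(\sigma_i)$.

*Part 1.* Orthogonality gives $\langle\widehat{\mathbf\Lambda}_\sigma,\mathbf\Lambda\rangle=\alpha\|\mathbf\Lambda\|^2>0$ and $\|\widehat{\mathbf\Lambda}_\sigma\|^2=\alpha^2\|\mathbf\Lambda\|^2+\sigma^2\|\boldsymbol\eta\|^2$. Substitute these in Definition 3.1.

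*Part 2.* Since $\xi$ is centered, every drift equals $\mu:=\alpha\mathbb E_1[\lambda]$. It remains to show that $\kappa_1>\kappa_2$.

Put $U=\kappa_2\alpha\lambda$ and $V=\kappa_2\sigma_2\xi$. As $e^v>1+v$ for $v\ne0$, we have $\mathbb E_0[e^V]>1$. Independence and the root equation give $\mathbb E_0[e^U]\,\mathbb E_0[e^V]=\mathbb E_0[e^{U+V}]=1$, so

$$\mathbb E_0[e^U]<1.\tag{3}$$

Suppose $\kappa_1\le\kappa_2$. Then $r=\kappa_1/\kappa_2$ and $s=r\sigma_1/\sigma_2$ satisfy $0\le s<r\le1$, and

$$\kappa_1g_{\sigma_1}=s\,(U+V)+(r-s)\,U+(1-r)\cdot0$$

is a convex combination. Convexity of the exponential and Eq. (3) give the contradiction

$$1=\mathbb E_0[e^{\kappa_1g_{\sigma_1}}]\le s+(r-s)\,\mathbb E_0[e^U]+(1-r)<1.\tag{4}$$

*Part 3.* Since $\kappa_1>\kappa_2$, we can choose $0<a<\mu<b$ with $\kappa_1a>\kappa_2b$. By Eq. (1), there is $x_0>0$ such that, for all $x\ge x_0$,

$$\mathrm{ADD}_1(ax;\sigma_1)<x<\mathrm{ADD}_1(bx;\sigma_2),\qquad \mathrm{ARL}(bx;\sigma_2)<\mathrm{ARL}(ax;\sigma_1).$$

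So the threshold $ax$ meets the budget $x$ for $\sigma_1$. By monotonicity in $h$, every threshold meeting it for $\sigma_2$ is below $bx$. Therefore

$$y^\star_{\sigma_2}(x)\le\mathrm{ARL}(bx;\sigma_2)<\mathrm{ARL}(ax;\sigma_1)\le y^\star_{\sigma_1}(x).\tag{5}$$

Integrating gives Eq. (2). If $\boldsymbol\eta\ne0$, Part 1 gives the strict SINE inequality as well. Both inequalities hold for this pair and both fail when its labels are exchanged, which proves the equivalence. $\square$

### 3.3 What the proof removes

Part 1 is the same orthogonality calculation as in the source paper. The savings are in the other two parts.

**Ordering the roots.** The source paper's Lemma B.12 proceeds as follows:

- It shows that the noise MGF is strictly increasing on its positive domain.
- It evaluates the noisier score's MGF at the cleaner score's root.
- It identifies that MGF's derivative at zero as $-\alpha D_{\rm KL}(P_0\|P_1)<0$.
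- It locates the root by convexity and uniqueness.

Equations (3) and (4) replace these steps. They do not differentiate under an expectation or use that $\lambda$ is a likelihood ratio. Every exponential moment in them is finite by the two root equations, so Assumption 3.3(2) is not used.

**Ordering the frontiers.** The source paper relies on its Eq. (12), the expansion $\log y^\star_\sigma(x)=\mathcal E(\sigma)x+O(1)$. This requires upper and lower estimates of a constrained supremum for each score. A multiclass version is written out in Step 5 of its Appendix C.4, using two-sided threshold bounds, a separate treatment of bounded thresholds, and a limit in an auxiliary parameter. That argument is the closest precedent for Eq. (5). Here monotonicity reduces the comparison to one threshold per score, and neither frontier is expanded.

### 3.4 Beyond the stated assumptions

The proof of Theorem 3.5 is complete above. Two extensions follow from how little it uses, and both are proved in Appendix A.

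First, independence of signal and noise enters only through Eq. (3).

**Corollary 3.6 (Heteroskedastic noise).** *Theorem 3.5 remains true if items 1 and 2 of Assumption 3.3 are replaced by the following: $\xi$ is integrable in both regimes, $\mathbb E_0[\xi\mid\lambda]=0$, $P_0(\xi\ne0)>0$, and $\mathbb E_1[\xi]=0$.*

These noise conditions hold for $\xi=w(\lambda)\varepsilon$, where $w$ is positive, bounded and measurable, and $\varepsilon$ is an independent standard Gaussian. This is the i.i.d. form of the heteroskedastic noise that the source paper examines experimentally in its Appendix D.13.2.

Second, Part 3 uses Eq. (1) only through the limits

$$\frac{\log\mathrm{ARL}(h;\sigma)}h\to\kappa(\sigma),\qquad \frac{\mathrm{ADD}_1(h;\sigma)}h\to\frac1{\mu_1(\sigma)}.\tag{6}$$

These classical limits have an elementary proof, so the asymptotics need not be assumed at all.

**Corollary 3.7 (No asymptotic hypothesis).** *Suppose that Assumption 3.3 holds and $\mathbb E_1[\lambda]<\infty$. Then each positive root $\kappa(\sigma)$ exists and is unique, and all conclusions of Theorem 3.5 hold without assuming Eq. (1).*

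## 4 CONCLUSION

The SINE–NITA ordering follows from orthogonality, the convexity inequality (4), and the threshold comparison (5). The same argument allows conditionally centered noise and needs only first-order CUSUM limits. As in the source paper, the ordering is pairwise and applies at sufficiently large delay budgets.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. Theorem 3.5 and the definitions of SINE and NITA are due to the authors of the source paper.

## APPENDIX A: PROOFS FOR THE EXTENSIONS

Nothing in this appendix is needed for Theorem 3.5.

### A.1 Proof of Corollary 3.6

The drift is still constant, so only Eq. (3) needs a new argument. The variable $R=e^V-1-V$ is nonnegative, and positive with positive probability. Conditional centering gives $\mathbb E_0[e^V\mid\lambda]=1+\mathbb E_0[R\mid\lambda]$. Since $U$ is a function of $\lambda$,

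$$1=\mathbb E_0[e^{U+V}]=\mathbb E_0[e^U]+\mathbb E_0[e^UR].$$

The last term is positive, which proves Eq. (3). $\square$

### A.2 Proof of Corollary 3.7

Fix $\sigma$ and write $g=g_\sigma$ and $\mu=\alpha\mathbb E_1[\lambda]$. Since $P_0\ne P_1$, Gibbs' inequality gives $\mathbb E_0[g]\in[-\infty,0)$ and $\mu\in(0,\infty)$. It suffices to construct the root and prove Eq. (6).

The methods are standard. The ARL lower bound adapts the Shiryaev–Roberts martingale argument (see Pollak & Tartakovsky, 2006). The delay bounds follow the usual proof of the elementary renewal theorem (see Gut, 2009).

*The root.* Let $\varphi(\theta)=\mathbb E_0[e^{\theta g}]$. Because $\mathbb E_0[e^\lambda]=1$, we have $\varphi(1/\alpha)=\mathbb E_0[e^{\sigma\xi/\alpha}]\in[1,\infty)$. Dominated convergence makes $\varphi$ continuous on $[0,1/\alpha]$. Monotone convergence gives $(\varphi(\theta)-1)/\theta\downarrow\mathbb E_0[g]<0$ as $\theta\downarrow0$. Hence a positive root exists.

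For any positive root $\kappa$, the variable $e^{\kappa g}$ is nonconstant. Strict Jensen's inequality then gives

$$\varphi(\theta)>\varphi(\kappa)^{\theta/\kappa}=1\qquad(\theta>\kappa),\tag{7}$$

where the left side may be infinite. In particular, the root is unique.

*A stopping identity.* Let $\mathcal F_t$ be generated by $g^1,\dots,g^t$. For an integrable adapted process $Z$ and a stopping time $N$, telescoping gives

$$\mathbb E[Z_{N\wedge n}-Z_0]=\sum_{t=0}^{n-1}\mathbb E\big[\mathbf 1\{N>t\}\,\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]\big].\tag{8}$$

Thus a constant upper or lower bound $d$ on the conditional drift gives the corresponding bound $d\,\mathbb E[N\wedge n]$ on the left side.

For $c>0$, let $\widetilde W$ and $\tilde\tau$ be the statistic and stopping time of the truncated score $g\wedge c$. Then $\widetilde W^t\le W^t$, so $\tau\le\tilde\tau$. Also $0\le\widetilde W^t\le ct$ and $\widetilde W^{\tilde\tau\wedge n}\le h+c$.

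*ARL, lower bound.* Since $e^{\kappa W^{t+1}}\le1+e^{\kappa W^t}e^{\kappa g^{t+1}}$, the process $e^{\kappa W^t}$ is integrable and has drift at most $1$ under $P_0$. Equation (8) gives $e^{\kappa h}P_0(\tau\le n)\le1+\mathrm{ARL}(h;\sigma)$. If the ARL is finite, letting $n\to\infty$ yields

$$\mathrm{ARL}(h;\sigma)\ge e^{\kappa h}-1.$$

The bound is trivial otherwise.

*ARL, upper bound.* Fix $\theta>\kappa$. By Eq. (7) and monotone convergence, some $c>0$ has $m:=\mathbb E_0[e^{\theta(g\wedge c)}]>1$. The drift of $e^{\theta\widetilde W^t}$ is at least $(m-1)e^{\theta\widetilde W^t}\ge m-1$. Equation (8) with $n\to\infty$ gives

$$\mathrm{ARL}(h;\sigma)\le\mathbb E_0[\tilde\tau]\le\frac{e^{\theta(h+c)}}{m-1}.$$

As $\theta>\kappa$ was arbitrary, the first limit in Eq. (6) follows.

*Delay, upper bound.* Take $c$ large enough that $\mu_c:=\mathbb E_1[g\wedge c]>0$. Under $P_1$, the drift of $\widetilde W^t$ is at least $\mu_c$, so Eq. (8) gives $\mathbb E_1[\tau]\le(h+c)/\mu_c$. Letting $h\to\infty$ and then $c\to\infty$ yields $\limsup_h\mathbb E_1[\tau]/h\le1/\mu$.

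*Delay, lower bound.* With $S^t=\sum_{u\le t}g^u$ and $S^0=0$, we have $W^t=S^t-\min_{0\le u\le t}S^u$. Under $P_1$, the strong law gives $S^t/t\to\mu>0$ almost surely. The running minimum is therefore eventually constant, and $W^t/t\to\mu$.

It follows that $\tau(h)$ is finite and tends to infinity with $h$. Since $h\le W^{\tau(h)}$, we get $\liminf_h\tau(h)/h\ge1/\mu$ almost surely. Fatou's lemma gives the same lower bound in expectation.

This proves Eq. (6), and the proof of Theorem 3.5 applies with Eq. (6) in place of Eq. (1). $\square$
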